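# Thermal Coupling and the Disturbance Tolerance of a Triangularly Coupled Loop Thermosyphon System

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how large a disturbance three coupled thermosyphon loops can carry before their long-time response depends on the initial state. Each loop has proportional feedback with a common gain $k$. For large $k$, the critical amplitude always lies between constant multiples of $k^{3/2}$ and $k^3$. We find an explicit inequality that compares the momentum coupling with the thermal coupling. If it fails, the critical amplitude is of order $k^{3/2}$. If it holds and the momentum coupling obeys an explicit bound, the order is $k^3$. That bound is automatic when the Prandtl number $p$ is at least $10$ and the thermal coupling parameters are at most $p/10$, so the classification is complete in this range. Thus the thermal coupling, which is absent from the known gain bounds for stabilization, can double the exponent of the disturbance tolerance.

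**keywords:** Loop thermosyphon; triangularly coupled; decentralized control; disturbance; convergent system; entrainment; Fisher information; Lyapunov stability

## 1 Introduction

Interconnected systems seldom operate at rest, since their components follow references and are exposed to persistent disturbances. A basic requirement on a controller is then that each input produce a single steady-state response. Stability of the unforced equilibrium does not guarantee this. We study the requirement for three mutually adjacent thermosyphon loops that exchange momentum and heat. The model is that of Dey and Wu [1], based on the derivation in [2]. With local feedback of common gain $k$, it reads

$$
\begin{cases}
\dot x_i=p\{y_i-x_i-\sum_{j\ne i}\gamma_{ij}(x_i-x_j)\},\\
\dot y_i=R_ix_i-x_iz_i-ky_i+f_i(t),\\
\dot z_i=x_iy_i-z_i-\sum_{j\ne i}\eta_{ij}(z_i-z_j),
\end{cases}\qquad i=1,2,3. \tag{1}
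$$

The input $f$ collects the disturbances and the term $ky_r$ produced by a reference $y_r$. The notation is as follows.

| Symbol | Meaning |
|---|---|
| $x_i$ | Fluid velocity in loop $i$ |
| $y_i,\ z_i$ | Horizontal and vertical temperature differences |
| $p>0,\ R_i>0$ | Prandtl and Rayleigh numbers, with $R=\operatorname{diag}(R_i)$ |
| $\gamma_{ij}=\gamma_{ji}\ge0$ | Momentum coupling between loops $i$ and $j$ |
| $\eta_{ij}=\eta_{ji}\ge0$ | Thermal coupling between loops $i$ and $j$ |
| $L_\gamma,\ L_\eta$ | Laplacians, e.g. $(L_\gamma x)_i=\sum_j\gamma_{ij}(x_i-x_j)$ |

We call (1) *convergent at level $F$* if, for every continuous input with $\sup_t|f(t)|\le F$, the difference of any two solutions tends to zero. The *disturbance tolerance* $F^*(k)$ is the supremum of such levels.

For $f=0$, Dey and Wu [1] obtained gain bounds for global stability that do not involve the thermal coupling. They extended this conclusion to tandems of any length in [3]. The paper [1] also simulates the steady-state response to a sinusoidal reference, but does not examine whether this response is unique. Convergent systems go back to Demidovich [4] and are commonly studied through contraction metrics [5]. Duvall and Sontag [6] showed that global exponential stability does not imply entrainment to periodic inputs. The closest quantitative results known to us are the convergence criteria of Loud [7] and Haraux [8] for the forced Duffing equation, to which one uncoupled loop reduces asymptotically when $p=1/2$. They do not cover the coupled system.

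The growth of $F^*(k)$ turns out to be governed by the *balance condition*

$$
\chi_i:=\sum_{j\ne i}\frac{(p\gamma_{ij}-\eta_{ij})^2}{\eta_{ij}}\le 2p-1,\qquad i=1,2,3. \tag{B}
$$

A term with $\eta_{ij}=0$ is read as $0$ if $\gamma_{ij}=0$, and as $+\infty$ otherwise. We also use the following bound on the spectral norm of the momentum coupling:

$$
\|L_\gamma\|\le1-\frac{3}{2p},\qquad\text{or}\qquad p\ge\frac{11}{2}\ \text{ and }\ \|L_\gamma\|\le\frac32-\frac2p. \tag{M}
$$

Our contributions, for fixed system parameters and all large $k$, are the following.

- (i) If (B) and (M) hold, then $F^*(k)\asymp k^3$. The quadratic Lyapunov argument of Lemma 2 reaches only $k^{3/2}$.
- (ii) If (B) fails, then $F^*(k)\asymp k^{3/2}$, with no further assumption.
- (iii) If $p\ge10$ and all $\eta_{ij}\le p/10$, then (B) alone decides between the two orders. For $p\ge 10$, this covers the entire range $\gamma_{ij},\eta_{ij}\in[0,1]$ considered in [1].

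Here $\asymp$ means that the ratio of the two sides stays between positive constants independent of $k$. Section 2 proves the lower bounds on $F^*$. Section 3 constructs periodic inputs that destroy convergence and completes the classification. Section 4 contains concluding remarks.

## 2 Convergence Bounds on the Disturbance Amplitude

Put $\varepsilon=1/k$, $\beta=2p-1$, $G=p(I+L_\gamma)$ and $N=I+L_\eta$. The symbol $\circ$ denotes the componentwise product. Powers, quotients and inequalities of vectors are also componentwise, and $\mathbf 1=(1,1,1)^\top$. Constants $C$ depend only on $p,R,\gamma,\eta$, and $k$ is always large in terms of these parameters.

We introduce the variables

$$
x=\sqrt{2k}\,X,\quad y=\frac{\sqrt{2k}}pY,\quad z=\frac kpZ,\quad f=\frac{\sqrt2\,k^{3/2}}p\Phi,\quad q=Z-X^2 .
$$

The last substitution is classical for a single Lorenz system [9]. System (1) becomes

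$$
\begin{cases}
\dot X=Y-GX,\\
\varepsilon\dot Y=-Y+\varepsilon pRX-(q+X^2)\circ X+\Phi,\\
\dot q=-Nq+Q(X),
\end{cases}\tag{2}
$$

where $Q(X)=Q(X,X)$ and

$$Q(X,\xi)=X\circ G\xi+\xi\circ GX-N(X\circ\xi).$$

When $\chi_i$ is finite, completing squares gives

$$
Q_i(X)=(\beta-\chi_i)X_i^2+\sum_{j\ne i}\eta_{ij}(X_j-\lambda_{ij}X_i)^2,\qquad \lambda_{ij}=\frac{p\gamma_{ij}}{\eta_{ij}}, \tag{3}
$$

where pairs with $\gamma_{ij}=\eta_{ij}=0$ are omitted. If $\eta_{ij}=0<\gamma_{ij}$, then $Q_i$ contains $X_iX_j$ but not $X_j^2$, and is indefinite. Hence *(B) holds exactly when all three forms $Q_i$ are nonnegative*. We also have

$$
\sum_iQ_i(X)=X\cdot HX,\qquad H=\beta I+2pL_\gamma. \tag{4}
$$

Write two solutions with the same input as $(X\pm\xi,\ Y\pm\vartheta,\ q\pm\zeta)$. Then, with $\sigma=q+3X^2+\xi^2$,

$$
\begin{cases}
\dot\xi=\vartheta-G\xi,\\
\varepsilon\dot\vartheta=-\vartheta+\varepsilon pR\xi-\sigma\circ\xi-X\circ\zeta,\\
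\dot\zeta=-N\zeta+2Q(X,\xi),
\end{cases}\tag{5}
$$

and the mean $q$ satisfies $\dot q=-Nq+Q(X)+Q(\xi)$.

**Lemma 1.** *If $|\Phi(t)|\le\Phi_0$, every solution of (2) is bounded in forward time, and $\limsup_{t\to\infty}(|X|+|Z|)\le C\Phi_0$.*

*Proof.* Let $U(X,Y,Z)=\frac p2|X|^2+\frac\varepsilon2|Y|^2+\frac14|Z|^2$. Since $\dot Z=-NZ+2X\circ Y$, the cubic terms in $\dot U$ cancel. Using $G\succeq pI$ and $N\succeq I$, we obtain

$$
\dot U\le-\tfrac12\big(p^2|X|^2+|Y|^2+|Z|^2\big)+\varepsilon p\,Y\cdot RX+\Phi\cdot Y\le-U/C+C\Phi_0^2 .
$$

The claims follow. ∎

Brouwer's theorem, applied to an invariant ellipsoid of $U$, shows that every periodic input has a response of the same period. Below the level $F^*$, this response attracts all solutions.

**Lemma 2.** *For all system parameters, $F^*(k)\ge k^{3/2}/C$.*

*Proof.* The same computation along (5) gives

$$
\frac d{dt}U(\xi,\vartheta,\zeta)\le-\Big(\frac1C-C|X|-C|\sigma|\Big)\big(|\xi|^2+|\vartheta|^2+|\zeta|^2\big).
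$$

If $\Phi_0$ is a sufficiently small constant, Lemma 1 makes the first factor eventually larger than a positive constant. ∎

For the rest of this section we assume (B). We may then also assume $q\ge0$. Indeed, $N\mathbf 1=\mathbf 1$, so adding $C_0e^{-t}\mathbf 1$ to $q$ does not change its equation. A large $C_0$ makes the initial value nonnegative, and nonnegativity persists because $Q$ and $e^{-Nt}$ have nonnegative entries. The only other effect is to replace $pR$ in (2) and (5) by

$$P(t)=pR+\varepsilon^{-1}C_0e^{-t}I,$$

and eventually $\|P(t)\|\le C$. When comparing two solutions, we use the same $C_0$ for both.

**Lemma 3.** *For every $\delta>0$ there is $c_0>0$ such that, if $\varepsilon$ is small and $|\Phi|\le c_0\varepsilon^{-3/2}$, every solution satisfies $\limsup_{t\to\infty}\varepsilon(|X|^2+|q|)<\delta$.*

*Proof.* Put $a=\varepsilon^{1/2}X$, $v=\varepsilon^{3/2}Y$, $b=\varepsilon q$ and $\phi=\varepsilon^{3/2}\Phi$. In the time $\tau=t/\varepsilon$,

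$$
a'=v-\varepsilon Ga,\qquad v'=-v+\varepsilon^2Pa-(b+a^2)\circ a+\phi,\qquad b'=\varepsilon(-Nb+Q(a)). \tag{6}
$$

Define

$$
E=\tfrac12|v|^2+\tfrac12a\cdot v+\tfrac14|a|^2+\sum_i\big(\tfrac14a_i^4+\tfrac12b_ia_i^2\big),\qquad D=|v|^2+\sum_i(a_i^4+b_ia_i^2).
$$

Since $b\ge0$, we have $\frac18|a|^2\le E\le C(D+\sqrt D)$. For $c_0\le1$, differentiation and Young's inequality give

$$
\begin{aligned}
E'&\le-\tfrac12D+\phi\cdot(v+\tfrac12a)+C\varepsilon\big(|a||v|+|a|^2+|a|^4+|b||a|^2\big)\\
&\le-\tfrac14D+C\big(c_0^{4/3}+\varepsilon^2+\varepsilon^2|b|^2\big).
\end{aligned}
$$

Now $0\le q\le Z+o(1)$, so Lemma 1 gives $\limsup\varepsilon^2|b|^2\le C\varepsilon$. Thus $E$ eventually decreases at a definite rate whenever $D\ge C(c_0^{4/3}+\varepsilon)$. It follows that $\limsup E\le C(c_0^{4/3}+\varepsilon)^{1/2}$. The last equation of (6) gives $\limsup|b|\le C\limsup|a|^2$, which completes the proof. ∎

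The next two lemmas are algebraic. For a vector $w>0$ and any $X$, set

$$
s_i=\frac{X_i}{\sqrt{w_i}},\qquad S=\max_i\sqrt{1+s_i^2},\qquad \Sigma=\sum_i\frac{Q_i(X)-(L_\eta w)_i}{w_i}.
$$

The quantity $\Sigma$ will serve as the production rate of the entropy $\sum_i\log w_i$.

**Lemma 4.** *Under (B), $\Sigma\ge2\beta(S-1)$.*

*Proof.* By (3),

$$\Sigma=\sum_i(\beta-\chi_i)s_i^2+\sum_{i<j}\eta_{ij}E_{ij},$$

where, with $\rho=w_j/w_i$ and $\lambda=\lambda_{ij}$,

$$
E_{ij}=E_{ji}=(\sqrt\rho\,s_j-\lambda s_i)^2+(s_i/\sqrt\rho-\lambda s_j)^2+\frac{(\rho-1)^2}{\rho}.
$$

All terms are nonnegative. Choose $i$ with $s_i^2=S^2-1$. Minimizing over $s_j$ gives

$$
E_{ij}\ge(\lambda-1)^2h\,(S^2-1)+\frac{(\rho-1)^2}\rho,\qquad h=\frac{(\lambda+1)^2}{\rho+\lambda^2}.
$$

We claim that $E_{ij}\ge2(\lambda-1)^2(S-1)$. If $h\ge1$, this follows from $S^2-1\ge2(S-1)$. If $h<1$, then $\rho>2\lambda+1$ and

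$$
(\lambda-1)^2\frac{(1-h)^2}{h}=\frac{(\lambda-1)^2}{(\lambda+1)^2}\cdot\frac{(\rho-2\lambda-1)^2}{\rho+\lambda^2}\le\frac{(\rho-1)^2}{\rho}.
$$

The claim then follows from

$$h(S^2-1)+\frac{(1-h)^2}h=hS^2+\frac1h-2\ge2(S-1).$$

Since $\sum_j\eta_{ij}(\lambda_{ij}-1)^2=\chi_i$, we conclude that $\Sigma\ge2(\beta-\chi_i)(S-1)+2\chi_i(S-1)$. ∎

Under (M), take $\kappa=4$ in the first case and $\kappa=5$ in the second. Put $c=\kappa\beta$ and $A=\kappa(p-1)$. Direct substitution shows that $\beta>0$ and

$$
\beta I\preceq H\preceq AI,\qquad 4\beta+(\kappa-4)c\le4A,\qquad c\le4A,\qquad c\Big(2-\frac1p\Big)=4A+\frac\kappa p. \tag{7}
$$

For vectors $r$ and $\xi$, define $J=\sum_iw_ir_i^2$ and

$$
\mathcal I=\sum_i\Big[4r_iQ_i(X,\xi)-r_i^2Q_i(X)-\sum_{j\ne i}\eta_{ij}w_j(r_i-r_j)^2\Big].
$$

**Lemma 5.** *Under (B) and (M),*

$$
\mathcal I-2c\sum_ir_iX_i\xi_i-5c\sum_i\frac{X_i^2\xi_i^2}{w_i}\le4A|\xi|^2+\frac5{16}\Sigma J. \tag{8}
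$$

*Proof.* Let $\psi=r\circ X-2\xi$. We have

$$4r_iQ_i(X,\xi)-r_i^2Q_i(X)=4Q_i(\xi)-Q_i(r_iX-2\xi).$$

The vector $r_iX-2\xi$ has $i$-th entry $\psi_i$ and $j$-th entry $\psi_j+s_jd$, where $d=\sqrt{w_j}(r_i-r_j)$. By the Cauchy–Schwarz inequality,

$$
(\psi_j-\lambda_{ij}\psi_i+s_jd)^2+d^2\ge S^{-2}(\psi_j-\lambda_{ij}\psi_i)^2 .
$$

Together with (3) and (4), this yields

$$
\mathcal I\le4\,\xi\cdot H\xi-S^{-2}\,\psi\cdot H\psi. \tag{9}
$$

Put $m=c/S^2$, and split the coefficient $2c$ in (8) as $2m+2(c-m)$. For the first part, use $r\circ X=\psi+2\xi$ and maximize over $\psi$:

$$
\mathcal I-2m\sum_ir_iX_i\xi_i\le\xi\cdot\big(4H+mcH^{-1}-4mI\big)\xi .
$$

The function $\alpha\mapsto4\alpha+m(c/\alpha-4)$ is convex. By (7) and $m\le c$, it is at most $4A$ at both $\alpha=\beta$ and $\alpha=A$. Hence the right side is at most $4A|\xi|^2$.

For the second part, completing squares gives

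$$
-2(c-m)\sum_ir_iX_i\xi_i-5c\sum_i\frac{X_i^2\xi_i^2}{w_i}\le\frac c5\,(1-S^{-2})^2J .
$$

With $\theta=1/S$, we have $(1-S^{-2})^2=(S-1)\,\theta(1-\theta)(1+\theta)^2$. The polynomial in $\theta$ attains its maximum on $[0,1]$ at $(1+\sqrt{17})/8$, where it equals $0.619\ldots<5/8$. Since $c\le5\beta$, the second part is at most $\frac58\beta(S-1)J$. Lemma 4 finishes the proof. ∎

We now combine these estimates. The Lyapunov function is built on $\sum_i\zeta_i^2/w_i$, a discrete Fisher information. Its decay under diffusion is an instance of the general relative entropy principle [10]. The flow can increase it temporarily, and Lemma 5 bounds this increase by the entropy production.

**Theorem 6.** *If (B) and (M) hold, then $F^*(k)\ge k^3/C$ for all large $k$. For inputs of amplitude at most $k^3/C$, any two solutions approach each other exponentially.*

*Proof.* Consider two solutions as in (5), and put

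$$
w=q+\tfrac12\mathbf 1,\qquad r=\zeta/w,\qquad u=\varepsilon\vartheta,\qquad\hat\xi=\xi+u .
$$

Then $w\ge\frac12\mathbf 1$ and

$$
\dot w\ge-Nw+\tfrac12\mathbf 1+Q(X). \tag{10}
$$

Let $\delta\le1/24$ be a small constant, to be fixed below. By Lemma 3, if $|\Phi|\le c_0\varepsilon^{-3/2}$ with $c_0$ small, then eventually $\varepsilon w_i$, $\varepsilon\sigma_i$ and $\varepsilon X_i^2$ are all at most $\delta$. This restriction on $\Phi$ is of the form $|f|\le k^3/C$. We use

$$
V=J+cK,\qquad J=\sum_i\frac{\zeta_i^2}{w_i},\qquad K=\sum_i\frac{\hat\xi_i^2+u_i^2}{w_i}.
$$

*Step 1: the derivative of $J$.* We have $\dot J=2r\cdot\dot\zeta-r^2\cdot\dot w$ and the identity

$$
2r\cdot N(w\circ r)-r^2\cdot Nw=J+\sum_i\sum_{j\ne i}\eta_{ij}w_j(r_i-r_j)^2 .
$$

Therefore (5) and (10) give

$$
\dot J\le-J+\mathcal I. \tag{11}
$$

*Step 2: the derivative of $K$.* With $g=\varepsilon P\xi-\sigma\circ\xi-X\circ\zeta$, system (5) gives

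$$
\dot{\hat\xi}=-G\hat\xi+Gu+g,\qquad\dot u=-u/\varepsilon+g .
$$

Let $\nu=\hat\xi/w$. The term $-G\hat\xi$ and the variation of the weights in $\sum_i\hat\xi_i^2/w_i$ contribute at most

$$
-2\nu\cdot G(w\circ\nu)+\nu^2\cdot Nw-\tfrac12|\nu|^2=-w\cdot Q(\nu)-\tfrac12|\nu|^2\le-p|\nu|^2 .
$$

Here we used the symmetry of $G$ and $N$, then $Q\ge0$, $w\ge\frac12\mathbf 1$ and (4).

Put $\mathcal D=\varepsilon^{-1}\sum_iu_i^2/w_i$. Since $p/w_i^2\ge2/w_i-1/p$ and $-\dot w_i\le N_{ii}w_i$, we get

$$
\dot K\le-2\sum_i\frac{\hat\xi_i^2}{w_i}+\frac{|\hat\xi|^2}p-(2-C\varepsilon)\mathcal D+C|\hat\xi||u|+2\sum_i\frac{(\xi_i+2u_i)g_i}{w_i}. \tag{12}
$$

By Young's inequality,

$$
4\sum_i\frac{|u_i|\,(\sigma_i|\xi_i|+|X_i\zeta_i|)}{w_i}\le\mathcal D+8\delta\sum_i\frac{\sigma_i\xi_i^2}{w_i}+8\delta J .
$$

Moreover, $\sigma_i\ge w_i-\frac12+3X_i^2$ and $\delta\le1/24$, so

$$
-(2-8\delta)\sum_i\frac{\sigma_i\xi_i^2}{w_i}\le-(2-8\delta)|\xi|^2+\sum_i\frac{\xi_i^2}{w_i}-5\sum_i\frac{X_i^2\xi_i^2}{w_i}.
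$$

We also have $|u|^2\le\delta\mathcal D$ and $\varepsilon\le2\delta$. Hence the term $C|\hat\xi||u|$ and the terms containing $P$ are at most $C\sqrt\delta\,(|\xi|^2+\mathcal D)$. The same bound holds for the error made by exchanging $\xi$ and $\hat\xi$ in $|\hat\xi|^2$ and in $\sum_i\xi_i^2/w_i$. For small $\delta$, the remaining multiple of $\mathcal D$ dominates $\sum_iu_i^2/w_i$, and (12) becomes

$$
\dot K\le-K-\Big(2-\frac1p\Big)|\xi|^2-2\sum_ir_iX_i\xi_i-5\sum_i\frac{X_i^2\xi_i^2}{w_i}+C\sqrt\delta\,\big(|\xi|^2+J\big). \tag{13}
$$

*Step 3: the entropy weight.* Add $c$ times (13) to (11), and use Lemma 5 and (7):

$$
\dot V\le-V-\Big(\frac\kappa p-C\sqrt\delta\Big)|\xi|^2+\Big(\frac5{16}\Sigma+C\sqrt\delta\Big)J .
$$

Fix $\delta$ small. Since $\Sigma\ge0$, this gives $\dot V\le(-\frac{31}{32}+\frac5{16}\Sigma)V$. On the other hand, (10) gives

$$\frac d{dt}\sum_i\log w_i\ge\Sigma-3.$$

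Therefore $W=V\,(w_1w_2w_3)^{-5/16}$ satisfies

$$
\dot W\le\Big(-\frac{31}{32}+\frac{15}{16}\Big)W=-\frac1{32}W
$$

for all large $t$. The weights $w_i$ are bounded above and below, so $\xi,\vartheta,\zeta$ tend to zero exponentially. ∎

## 3 System with Unbalanced Coupling and Loss of Convergence

We turn to upper bounds and no longer assume (B) or (M). Every smooth periodic $X(t)$ is the response to some periodic input. To find that input, take $Y=\dot X+GX$, let $q$ be the unique periodic solution of $\dot q=-Nq+Q(X)$, and read $\Phi$ from (2). The variational equation along this solution is (5), where from now on

$$\sigma=q+3X^2.$$

**Lemma 7.** *If the variational equation has a Floquet multiplier of modulus greater than one, then almost every solution with the same input fails to approach the periodic solution.*

*Proof.* Apply the center-stable manifold theorem [11, Theorem III.7] to the period map. It states that the points whose forward orbits remain near the fixed point lie on a $C^1$ submanifold, here of positive codimension. Every point attracted to the fixed point lies in one of the countably many preimages of this submanifold. These are null sets, because the period map is a diffeomorphism onto its image. ∎

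We will use the following linear form of Tikhonov's theorem [12, Chapter 5]. Consider

$$
\dot\alpha=A_{11}\alpha+A_{12}\omega,\qquad\mu\dot\omega=A_{21}\alpha-\Delta\omega+\mu(B_1\alpha+B_2\omega),
$$

with periodic, piecewise smooth coefficients. Suppose that $\Delta$ is diagonal, with entries bounded below by a positive constant. As $\mu\to0^+$, the Floquet multipliers converge to those of

$$\dot\alpha=(A_{11}+A_{12}\Delta^{-1}A_{21})\alpha,$$

together with zeros. For piecewise smooth coefficients, one applies the theorem on each piece and multiplies the transition matrices.

Two applications of this theorem will reduce (5) to

$$
\dot\zeta=-N\zeta-2Q\big(X,\ X\circ\zeta/\sigma\big). \tag{14}
$$

When (B) fails, some $q_i$ can be made negative. This allows $\sigma_i$ to approach zero while $X_i$ stays away from zero, which is the source of the instability.

**Lemma 8.** *If (B) fails, there is a periodic, piecewise smooth $X$ such that $\inf_{t,j}\sigma_j>0$ and (14) has a Floquet multiplier of modulus greater than one.*

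*Proof.* *Step 1.* We first find a $T$-periodic pair $(X^0,q^0)$ with $\inf\sigma>0$, and an index $i$ such that $q^0_i(0)<0$ and $Q_i$ takes a negative value.

If $\beta<0$, take $X^0=\mathbf 1$ and any $i$ and $T$. Then $q^0=Q(\mathbf 1)=\beta\mathbf 1$ and $\sigma=(2p+2)\mathbf 1$.

If $\beta\ge0$, choose $i$ and a vector $a$ with nonzero entries such that $Q_i(a)<0$. Take

$$X^0=a\ \text{ on }[-t_0,0),\qquad X^0=e^{-t/2}\mathbf 1\ \text{ on }[0,T-t_0).$$

On the second interval, $q^0(t)=e^{-Nt}q^0(0)+\beta te^{-t}\mathbf 1$. Hence $q^0(-t_0)\to0$ as $T\to\infty$, and

$$q^0(0)\to\int_0^{t_0}e^{-Nt}Q(a)\,dt=t_0Q(a)+O(t_0^2).$$

Choose $t_0$ small and then $T$ large. We obtain $q_i^0(0)<0$, and $|q_j^0|<\min(1,a_j^2)$ on $[-t_0,0]$ for every $j$. Thus $\sigma_j\ge2a_j^2$ on the first interval. On the second, $q^0\ge-e^{-t}\mathbf 1$, so $\sigma_j\ge2e^{-t}$.

*Step 2.* Let $e_i$ be the $i$-th coordinate vector. Set $\bar X_i=\sqrt{-q_i^0(0)/3}$, and take the other entries of $\bar X$ so large that $q_j^0(0)+3\bar X_j^2>0$ for $j\ne i$ and

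$$
Q_i(\bar X,e_i)=Q_i(e_i)\bar X_i-p\sum_{j\ne i}\gamma_{ij}\bar X_j<0 .
$$

This is clearly possible if some $\gamma_{ij}>0$. Otherwise $Q_i(X)=Q_i(e_i)X_i^2+\sum_j\eta_{ij}X_j^2$, which forces $Q_i(e_i)<0$. The vector $\ell=-2\bar X_iQ(\bar X,e_i)$ therefore has $\ell_i>0$.

Let $\Pi$ be the transition matrix of (14) along $X^0$ over $[0,T]$. It is invertible, so the Cayley–Hamilton theorem expresses $I$ as a linear combination of $\Pi,\Pi^2,\Pi^3$. Since $\ell_i\ne0$, we may replace $T$ by $T$, $2T$ or $3T$ so that $(\Pi\ell)_i\ne0$.

*Step 3.* Fix $\Theta>0$. Before each period, insert an interval of small length $\tau$ on which

$$
X_j=\bar X_j\quad(j\ne i),\qquad X_i=\sqrt{(\tau/\Theta-q_i)/3}.
$$

Near $q^0(0)$, this interval moves $q$ by $O(\tau)$. The rest of the period acts on $q$ as an affine contraction that fixes $q^0(0)$. The combined map thus sends a ball of radius $O(\tau)$ about $q^0(0)$ into itself. Brouwer's theorem gives a pair $(X,q)$ of period $T+\tau$, with $q=q^0+O(\tau)$ on $[0,T]$ and $\inf\sigma>0$.

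On the inserted interval, $X=\bar X+O(\tau)$ and $\sigma_i=\tau/\Theta$, while the other $\sigma_j$ stay away from zero. Equation (14) there has the form

$$\dot\zeta=\big[(\Theta/\tau)\,\ell e_i^\top+O(1)\big]\zeta.$$

As $\tau\to0$, its transition matrix tends to

$$\exp(\Theta\,\ell e_i^\top)=I+\frac{e^{\Theta\ell_i}-1}{\ell_i}\,\ell e_i^\top.$$

The trace of the full monodromy matrix therefore tends to

$$
\operatorname{tr}\Pi+\frac{e^{\Theta\ell_i}-1}{\ell_i}\,(\Pi\ell)_i .
$$

Its modulus exceeds $3$ for large $\Theta$. Fixing such a $\Theta$ and then a small $\tau$ proves the lemma. ∎

**Theorem 9.** *For all system parameters, $F^*(k)\le Ck^3$ for large $k$. If (B) fails, then $F^*(k)\le Ck^{3/2}$ for large $k$. Both bounds are realized by smooth periodic inputs.*

*Proof.* Suppose first that (B) fails. Setting $\varepsilon=0$ in (5) gives

$$
\dot\xi=-G\xi-\sigma\circ\xi-X\circ\zeta,\qquad\dot\zeta=-N\zeta+2Q(X,\xi). \tag{15}
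$$

Take $X$ from Lemma 8, and replace $(X,q,\zeta)$ by $(sX,s^2q,s\zeta)$ with a large scalar $s$. The second equation is unchanged, and the first becomes

$$s^{-2}\dot\xi=-s^{-2}G\xi-\sigma\circ\xi-X\circ\zeta.$$

The reduced system is (14). By Tikhonov's theorem, we can fix $s$ so that (15) along $sX$ has a multiplier outside the unit circle.

This property survives a sufficiently fine mollification of $sX$, since the coefficients of (15) then converge in $L^1$. A second application of Tikhonov's theorem transfers it to (5) for all small $\varepsilon$. The profile no longer depends on $\varepsilon$, so the input

$$
\Phi=\varepsilon\dot Y+Y-\varepsilon pRX+(q+X^2)\circ X
$$

is bounded uniformly in $\varepsilon$. Thus $|f|\le Ck^{3/2}$, and Lemma 7 applies.

For the general bound, use the variables of (6) with $P=pR$. Prescribe $a=h(\tau)\mathbf 1$, where $h$ is a fixed smooth periodic function. The corresponding $\phi$ is bounded uniformly in $\varepsilon$, so $|f|\le Ck^3$.

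As $\varepsilon\to0$, the periodic solution $b$ converges uniformly to $\beta\langle h^2\rangle\mathbf 1$, where brackets denote the mean. The variational equation of (6) then converges to a block triangular system in which the variation of $b$ is constant. Its multipliers include those of the scalar equation

$$
\xi''+\xi'+\big(\beta\langle h^2\rangle+3h^2\big)\xi=0 .
$$

Let $\Omega^2=\beta+3=2p+2$ and $\theta=\tau/\delta^2$, and take $h=\delta^{-2}(1+\delta\cos2\Omega\theta)$. The equation becomes

$$
\xi_{\theta\theta}+\delta^2\xi_\theta+\big(\Omega^2+6\delta\cos2\Omega\theta+O(\delta^2)\big)\xi=0 .
$$

This is the principal Mathieu resonance. First-order perturbation over the period $\pi/\Omega$ gives the multipliers

$$-1\pm\frac{3\pi\delta}{2\Omega^2}+O(\delta^2).$$

Fix $\delta$ small. One multiplier lies outside the unit circle, and this persists for small $\varepsilon$. Lemma 7 completes the proof. ∎

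We can now state the classification.

**Theorem 10.** *Suppose that (M) holds, or that $p\ge10$ and $\eta_{ij}\le p/10$ for all $i\ne j$. Then, as $k\to\infty$,*

$$
F^*(k)\asymp
\begin{cases}
k^3,&\text{if }\ \max_i\chi_i\le2p-1,\\
k^{3/2},&\text{if }\ \max_i\chi_i>2p-1.
\end{cases}
$$

*The second line holds without either hypothesis.*

*Proof.* By Lemma 2 and Theorems 6 and 9, it remains to show that (B) implies (M) when $p\ge10$ and $\eta_{ij}\le p/10$.

Let $d_1\ge d_2\ge d_3$ be the three numbers $|p\gamma_{ij}-\eta_{ij}|$. Any two junctions of the triangle share a loop, so (B) gives

$$d_1^2+d_2^2\le(2p-1)\,p/10\le p^2/5.$$

The Laplacian of the triangle with unit weights has norm $3$, and that of a single unit edge has norm $2$. Hence

$$
p\|L_\gamma\|\le\|L_\eta\|+3d_2+2(d_1-d_2)\le\frac{3p}{10}+\sqrt5\,\sqrt{d_1^2+d_2^2}\le\frac{13p}{10}.
$$

Finally, $\frac{13}{10}\le\frac32-\frac2p$ for $p\ge10$. ∎

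Theorem 10 shows that the exponent depends on how closely the heat exchange rates $\eta_{ij}$ match the momentum exchange rates $p\gamma_{ij}$. The Rayleigh numbers affect only the constants.

For example, take $p=10$, all $\gamma_{ij}=0.2$, and all $\eta_{ij}=\eta\in[0,1]$. Condition (B) reads $2(2-\eta)^2\le19\eta$. The exponent therefore jumps from $3/2$ to $3$ at

$$\eta=\frac{27-\sqrt{665}}4\approx0.303.$$

The two sets of coupling parameters simulated in [1] contain junctions with $(\gamma_{ij},\eta_{ij})=(0.4,0.2)$ and $(0.3,0.1)$, respectively. At $p=10$, these contribute $72.2$ and $84.1$ to $\chi_i$, against the threshold $19$. Both sets then have exponent $3/2$.

For tracking, $f=ky_r$. Under the hypotheses of Theorem 10, the critical reference amplitude for a unique steady-state response is of order $k^2$ when (B) holds, and of order $k^{1/2}$ when it fails. This statement concerns uniqueness of the response and gives no bound on the tracking error.

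## 4 Conclusions

In this paper, we studied the largest input amplitude for which the triangularly coupled thermosyphon system, with a large common feedback gain $k$, forgets its initial state. When the balance condition (B) fails, this amplitude is of order $k^{3/2}$. When (B) and the momentum bound (M) hold, it is of order $k^3$, the largest order possible. For $p\ge10$ and $\eta_{ij}\le p/10$, these two cases exhaust all momentum couplings and Rayleigh numbers.

When (B) holds and (M) fails, we have proved only that the tolerance lies between the two orders. We have also not treated unequal gains, or the closed loop with the dynamics of an extended state observer. It would be of interest to know whether such an observer can restore the cubic order when the couplings are unbalanced.
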